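\documentclass[preprint,authoryear,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
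\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{Worst-case efficiency of portmanteau tests against omitted lags\\ in periodic vector autoregressive time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much power portmanteau tests must lose when a periodic vector autoregression (PVAR) is underfitted. An unconstrained causal model of period $s$, dimension $d$ and order $p$ with Gaussian errors is fitted, and $r\le s$ further lags are locally omitted. Suppose that $d\ge2$ or that at least three seasons are tested. We show that every fixed nonnegative quadratic form in the residual autocorrelations has a worst-case Pitman efficiency, relative to the overfitting test, of order at most $\sqrt{r/(sdp)}$. This holds for any number of lags and with exact asymptotic critical values, and the order is attained. For global statistics with nonincreasing lag weights we also find the sharp constants, letting $sd$ and $dp$ tend to infinity after the sample size. The best constant is $2/3$, and triangular weights on $3sdp$ lags attain it. The best constant without weights is $2/(3\sqrt3)$. The proofs rest on a sharp bound, valid also for uncorrelated but dependent errors, on the lags at which an omitted regressor appears in the residuals.
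\end{abstract}

\end{frontmatter}

\section{Introduction}
\noindent A fitted autoregression is usually checked by summing the squares of its first $M$ residual autocorrelations. This portmanteau test goes back to \citet{BP70} and \citet{LB78}. It was extended to vector models by \citet{Ho80} and to periodic models by \citet{McL94}. For periodic vector autoregressive (PVAR) models, \citet{UD09} proposed a chi-squared approximation and \citet{DL13} used the exact limit law. Following \citet{FRZ05}, \citet{BMU24} obtained the limit law when the errors are uncorrelated but dependent (weak PVAR). Their critical values are asymptotically valid for each fixed $M$, and in their simulations the level is most accurate when $M$ is small. These works improve the calibration of one statistic. They leave open how much power any calibration, choice of $M$ or reweighting can deliver.

The natural benchmark is the Lagrange multiplier (LM), or overfitting, test. \citet{Ne80} showed that it is equivalent to a test on the residual autocorrelations. The corresponding quadratic form depends on the fitted coefficients, as do those of \citet{DV09}. The power of portmanteau statistics has been studied by \citet{Lj86}, \citet{FMOR06} and \citet{BLS06}, among others. \citet{PR13} compare Bahadur slopes in heteroscedastic VAR models, and \citet{HL22} discuss the difficulties of computing local efficiencies for VARMA portmanteau tests. Triangular weights arise from the determinant tests of \citet{PR02} and \citet{MM12} and were proposed directly by \citet{FG12}. These studies compare particular statistics, or optimize at a given model. We know of no earlier bound that covers all weights and lags and shows how the loss depends on the size of the model.

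The purpose of this paper is to give such a bound and to show that it is sharp. Consider unconstrained Gaussian PVAR models of period $s$, dimension $d$ and order $p$, with $r\le s$ omitted lags, and put $L=sdp$. The fitted filter can delay the trace of an omitted lag in the residuals by $L$ steps, and by no more on average. We describe the extreme delay distributions exactly, by means of finite Blaschke products. We deduce that, if $d\ge2$ or at least three seasons are tested, every fixed nonnegative quadratic statistic needs, in some model, at least a constant times $\sqrt{L/r}$ as many observations as the LM test. This order is attained. For global statistics with nonincreasing lag weights we identify the optimal weights and the optimal constant as $sd\to\infty$ and $dp\to\infty$. Gaussian models belong to the weak PVAR class, so no improvement of the critical values of \citet{BMU24} can remove the loss.

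Section~\ref{model} introduces the model and the assumptions. Section~\ref{local} recalls the local limit theory and defines the efficiency. The main results are stated in Section~\ref{result}. Section~\ref{example} treats an explicit example and Section~\ref{conclusion} concludes. All proofs are in the appendix.

\section{Periodic vector autoregressive models and assumptions}\label{model}
\noindent Let $(\bY_t)_{t\in\mathbb Z}$ be a $d$-dimensional process such that
\begin{equation}\label{pvar}
\bY_t=\sum_{k=1}^p\bPhi_k(t)\bY_{t-k}+\beps_t ,
\end{equation}
where $p\ge1$ and the coefficients have period $s\ge1$ in $t$. We write $t\equiv\nu$ for congruence modulo $s$, and we set
\[
n=dp,\qquad L=sn=sdp .
\]
The symbol $\|\cdot\|$ denotes the Euclidean norm and $\|\cdot\|_{\rm op}$ the operator norm. Let $\bPsi(t)$ be the $n\times n$ companion matrix of \eqref{pvar}. Let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ that equal $1$ at the origin and have no zero in $|z|\le1$. We use the following assumptions.
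\begin{itemize}
\item[{\bf (A0):}] The $\beps_t$ are centred and uncorrelated, with nonsingular covariance matrices $\bSigma(t)$ of period $s$.
\item[{\bf (A1):}] The polynomial $\psi(z)=\det\{\bI_n-z\bPsi(s)\cdots\bPsi(1)\}$ belongs to $\mathcal P_n$, and $(\bY_t)$ is the causal solution of \eqref{pvar}.
\item[{\bf (A2):}] The process $(\beps_t)$ is Gaussian.
\end{itemize}
The first two define a causal weak PVAR model. The third is needed only for statements about power.

Let $\bff_t=\bSigma(t)^{-1/2}\beps_t$. The $n$ coordinates of $\bY_t,\dots,\bY_{t-p+1}$ are linearly independent random variables. Let $\bx_t$ be an orthonormal basis of their span, chosen periodically in $t$. Then
\begin{equation}\label{state}
\bx_t=\bA_t\bx_{t-1}+\bB_t\bff_t,\qquad \bA_t\bA_t^\top+\bB_t\bB_t^\top=\bI_n ,
\end{equation}
with periodic matrices $\bA_t$ and $\bB_t$. Each $\bA_t$ is a contraction. Since \eqref{state} is the companion form in another basis, $\det(\bI_n-z\bA_t\cdots\bA_{t-s+1})=\psi(z)$ for all $t$.

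Throughout, $r$ is an integer with $1\le r\le s$. We denote by $\mathcal U_t$ the orthogonal complement of the coordinates of $\bx_{t-1}$ in the span of the coordinates of $\bY_{t-1},\dots,\bY_{t-p-r}$. This space has dimension $dr$. It contains what the $r$ additional lags add to the fitted regressors.

\section{Testing PVAR models against omitted lags}\label{local}
\subsection{Asymptotic distribution of the residual autocorrelations}
\noindent Model \eqref{pvar} is fitted to $N$ years of data by unconstrained least squares. Let $\hat\bC(h;\nu)=N^{-1}\sum_{t\equiv\nu}\hat\beps_t\hat\beps_{t-h}^\top$ be the residual autocovariances and let
\[
\hat\bR(h;\nu)=\hat\bC(0;\nu)^{-1/2}\,\hat\bC(h;\nu)\,\hat\bC(0;\nu-h)^{-1/2}.
\]
Fix a nonempty set $S\subset\{1,\dots,s\}$ of seasons to be tested. Then $K=|S|d^2$ is the number of autocorrelations at each lag. The vector $\hat\br\in\mathbb R^{KM}$ stacks the rows of the matrices $[\hat\bR(1;\nu),\dots,\hat\bR(M;\nu)]$, $\nu\in S$. Its entry with index $(\nu,i,h,j)$ is $\hat R_{ij}(h;\nu)$.

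A local alternative adds $N^{-1/2}\sum_{k=1}^{p+r}\bLambda_k(t)\bY_{t-k}$ to the right-hand side of \eqref{pvar}. The matrices $\bLambda_k(t)$ are periodic and vanish in the seasons outside $S$. With expectations taken under \eqref{pvar}, put
\[
\bg_t=\bSigma(t)^{-1/2}\sum_{k=1}^{p+r}\bLambda_k(t)\bY_{t-k},\qquad
\bu_t=\bg_t-\E(\bg_t\bx_{t-1}^\top)\,\bx_{t-1},\qquad
\lambda=\sum_{\nu\in S}\E\|\bu_\nu\|^2 .
\]
The coordinates $u_{\nu,i}$ belong to $\mathcal U_\nu$, and every choice of them in $\mathcal U_\nu$, $\nu\in S$, comes from some alternative. The overfitting statistic is
\[
\mathrm{LM}=N\sum_{\nu\in S}\tr\{\bI_d-\hat\bSigma_p(\nu)^{-1}\hat\bSigma_{p+r}(\nu)\},
\]
where $\hat\bSigma_q(\nu)$ is the residual covariance matrix of the fit of order $q$. Finally, let $\bfeta_t=(\bff_{t-1}^\top,\dots,\bff_{t-M}^\top)^\top$ and
\begin{equation}\label{F}
\bF_t=\E(\bx_{t-1}\bfeta_t^\top)=[\bB_{t-1},\ \bA_{t-1}\bB_{t-2},\ \dots,\ \bA_{t-1}\cdots\bA_{t-M+1}\bB_{t-M}].
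\end{equation}

\begin{proposition}\label{limit}
Assume {\bf (A0)}--{\bf (A2)}. Under the local alternative, as $N\to\infty$, $\mathrm{LM}$ converges in law to the noncentral $\chi^2_{Kr}(\lambda)$ distribution, and $\sqrt N\hat\br$ converges in law to $\mathcal N(\bmm,\bDelta)$. The matrix $\bDelta$ is block diagonal, and the blocks of $\bmm$ and $\bDelta$ with index $(\nu,i)$ are
\[
\E(u_{\nu,i}\bfeta_\nu)\qquad\text{and}\qquad \bI_{dM}-\bF_\nu^\top\bF_\nu .
\]
\end{proposition}
This is a standard consequence of contiguity. For $\lambda=0$ it restates the limit of \citet{UD09} in the coordinates \eqref{state}.

\subsection{Worst-case efficiency}
\noindent Let $\bW\neq\mathbf 0$ be a nonrandom positive semidefinite matrix of order $KM$, and consider the statistic $N\hat\br^\top\bW\hat\br$. The choice $\bW=\bI$ gives the seasonal statistic $Q_M(\nu)$ of \citet{BMU24} when $S=\{\nu\}$, and their global statistic $Q_M$ when $S=\{1,\dots,s\}$. Ljung--Box--McLeod correction factors do not change the limits.

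Fix a level $\alpha$ and a target power $\beta$ with $0<\alpha<\beta<1$. Let $\bZ\sim\mathcal N(\mathbf 0,\bDelta)$ and $Q(\bmm)=(\bmm+\bZ)^\top\bW(\bmm+\bZ)$. We consider only models in which $Q(\mathbf 0)$ is not identically zero. The local power is $\PP\{Q(\bmm)>c_\alpha\}$, where $c_\alpha$ is the $(1-\alpha)$-quantile of $Q(\mathbf 0)$. This quantile depends on the model, and it is the one estimated by \citet{DL13} and \citet{BMU24}. No other limiting critical value of level at most $\alpha$ gives more power.

Let $\lambda_0$ be the value of $\lambda$ at which the LM test has local power $\beta$. Let $\lambda_{\bW}$ be the supremum of $\lambda$ over all models satisfying {\bf (A0)}--{\bf (A2)} and all local alternatives for which the test based on $\bW$ has local power less than $\beta$. We define
\[
\Eff(\bW)=\lambda_0/\lambda_{\bW}.
\]
The power is nondecreasing along each ray of alternatives \citep{An55}, and for a given perturbation $\lambda$ is proportional to $N$. Hence $\Eff(\bW)$ is the infimum, over models and directions, of the Pitman efficiency relative to the LM test.

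\section{Efficiency of diagnostic checking in PVAR models}\label{result}
\subsection{The lags at which an omitted regressor appears}
\noindent For $u\in\mathcal U_t$ with $\E u^2=1$, define a random lag $H_u$ by
\[
\PP(H_u=h)=\|\E(u\bff_{t-h})\|^2,\qquad h\ge1.
\]
These probabilities sum to one by causality. By Proposition~\ref{limit}, they describe how the noncentrality is shared among the lags of the residual correlogram. For $\psi\in\mathcal P_n$, consider the Blaschke product of degree $n$
\[
b_\psi(z)=\frac{z^n\psi(1/z)}{\psi(z)}=\sum_{j\ge0}b_jz^j .
\]
It has modulus one on the unit circle, so that $\PP(J_\psi=j)=b_j^2$ defines a random variable $J_\psi$. Its mean is $n$; see \eqref{proj}.

\begin{theorem}\label{delay}
Let $1\le r\le s$.
\begin{itemize}
\item[(i)] Assume {\bf (A0)} and {\bf (A1)}. For all $t$, all $u\in\mathcal U_t$ of unit variance and all $h$,
\[
\PP(H_u>h)\le\PP(r+sJ_\psi>h).
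\]
In particular $\E H_u\le r+L$.
\item[(ii)] Let $\psi\in\mathcal P_n$. There is a sequence of models satisfying {\bf (A0)}--{\bf (A2)}, with $\bSigma(t)=\bI_d$ and with polynomials converging to $\psi$, and there are variables $u\in\mathcal U_r$ of unit variance, such that $H_u$ converges in law to $r+sJ_\psi$.
\end{itemize}
\end{theorem}
The proof is given in the appendix.

\begin{remark}
For $\psi=1$ we have $J_\psi=n$, and the whole signal moves to lag $r+L$. The identity $\E J_\psi=n$ is the classical formula for the degree of a Blaschke product. It also appears in \citet{BBCCZ26}, who give lower bounds for the closely related problem of approximating a pure delay by rational functions. Lemma~\ref{twopoint} in the appendix goes in the opposite direction: it shows that Markov's inequality for $J_\psi$ is asymptotically attained.
\end{remark}

\subsection{A bound for all quadratic portmanteau statistics}
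\noindent The next result allows different lags and weights in different seasons, as well as cross products of autocorrelations.

\begin{theorem}\label{order}
There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $1\le r\le s$, and suppose that $d\ge2$ or $|S|\ge3$.
\begin{itemize}
\item[(i)] For every $M$ and every $\bW$,
\[
\Eff(\bW)\le C\sqrt{\frac{r}{sdp}}\,.
\]
Moreover $\Eff(\bW)=0$ if $M<sdp+r$.
\item[(ii)] For $M=3sdp$ we have $\Eff(\bI)\ge c\sqrt{r/(sdp)}$.
\end{itemize}
\end{theorem}
The proof is given in the appendix.

\begin{remark}
For $s=1$ and $d\ge2$, the theorem gives the order $(dp)^{-1/2}$ for a stationary VAR model with one omitted lag. Some condition on $d$ and $S$ is needed. If $d=|S|=M=r=1$, then $\bfeta_\nu-\bF_\nu^\top\bx_{\nu-1}$ lies in the one-dimensional space $\mathcal U_\nu$, and the test has the local power of the LM test in every nondegenerate model. It is also essential that $\bW$ does not depend on the fitted coefficients, in view of \citet{Ne80}.
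\end{remark}

\subsection{Optimal weights for the global test}
\noindent Now let $S=\{1,\dots,s\}$. Let $\mathcal W$ be the set of nonzero sequences $w_1\ge w_2\ge\dots\ge0$ with finitely many nonzero terms. For $w\in\mathcal W$, we write $\Eff(w)$ for the efficiency of the statistic
\[
N\sum_{\nu=1}^s\sum_{h\ge1}w_h\|\hat\bR(h;\nu)\|^2,
\]
and we put
\[
e(w)=\inf_{\psi\in\mathcal P_n}\E\, w_{r+sJ_\psi},\qquad \kappa(w)=\frac{\sqrt L\,e(w)}{\|w\|}.
\]
Taking $\psi=1$ gives $e(w)\le w_{L+r}$, and therefore $\kappa(w)\le1$. The efficiency is defined after $N\to\infty$, so the limits below are taken after the limit in the sample size.

\begin{theorem}\label{exact}
As $sd\to\infty$, uniformly in $p\ge1$, $1\le r\le s$ and $w\in\mathcal W$,
\[
\Eff(w)=\sqrt{\frac{r}{sdp}}\,\{\kappa(w)+o(1)\}.
\]
\end{theorem}

\begin{theorem}\label{optimal}
Let $sd\to\infty$ and $dp\to\infty$, with $1\le r\le s$.
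\begin{itemize}
\item[(i)] We have
\[
\sup_{w\in\mathcal W}\Eff(w)=\Big\{\frac23+o(1)\Big\}\sqrt{\frac{r}{sdp}}\,,
\]
and the weights $w^*_h=\{1-h/(3sdp)\}_+$ attain this value asymptotically. Every sequence of weights in $\mathcal W$ that does so satisfies $\big\|\,w/\|w\|-w^*/\|w^*\|\,\big\|\to0$.
\item[(ii)] Uniformly in $M$, the unweighted statistic $Q_M$ has efficiency
\[
\sqrt{\frac rL}\,\bigg\{\Big(1-\frac LM\Big)_+\sqrt{\frac LM}+o(1)\bigg\}.
\]
The leading term in braces is largest at $M=3sdp$, where it equals $2/(3\sqrt3)$.
\end{itemize}
\end{theorem}
Both proofs are given in the appendix. In this regime, triangular weights divide the worst-case sample size of the best unweighted test by $\sqrt3$, and no weights in $\mathcal W$ do better.

\section{An illustrative example}\label{example}
\noindent The models used to prove the bounds above may approach the boundary of the parameter space. A loss that grows with the period already occurs in a simple fixed model. Let the $\beps_t$ be independent $\mathcal N(\mathbf 0,\bI_d)$ vectors, and let $\bY_t$ be their year-to-date total:
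\begin{equation}\label{ytd}
\bY_t=\beps_t\quad\text{if }t\equiv1,\qquad \bY_t=\bY_{t-1}+\beps_t\quad\text{otherwise}.
\end{equation}
A model of order $p\ge1$ is fitted. The alternative adds $N^{-1/2}\bLambda\bY_{t-p-1}$ in the season $\nu\equiv p+1$, where all entries of $\bLambda$ equal $\sqrt{\lambda/(sd^2)}$. Here the loss extends beyond quadratic statistics.

\begin{proposition}\label{ex}
For model \eqref{ytd} and this alternative, the following hold.
\begin{itemize}
\item[(i)] For $S=\{\nu\}$ and $r=1$, $\mathrm{LM}$ converges in law to $\chi^2_{d^2}(\lambda)$. For $M>p$, the statistic $Q_M(\nu)$ converges in law to $\chi^2_{d^2(M-p)}\big(\lambda\min\{1,(M-p)/s\}\big)$.
\item[(ii)] Let $\nu\in S$ and $M\ge1$. In the limit of Proposition~\ref{limit}, every test of level $\alpha$ that depends only on the absolute values of the residual autocorrelations has power at most
\[
\alpha+\tfrac12\big\{e^{\lambda^2/(2sd^2)}-1\big\}^{1/2}.
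\]
\end{itemize}
\end{proposition}

With monthly data, $Q_{p+1}(\nu)$ therefore needs twelve times as many years as the seasonal LM test. By (ii), any other use of the absolute values, such as a maximum or a data-driven choice among the first $M$ lags, needs $\lambda$ of order at least $d\sqrt s$. The seasonal LM test needs only $\lambda$ of order $d$.

\section{Conclusion}\label{conclusion}
\noindent For unconstrained Gaussian PVAR models with $r\le s$ omitted lags, and with $d\ge2$ or at least three tested seasons, the best worst-case efficiency of a fixed quadratic portmanteau statistic has exact order $\sqrt{r/(sdp)}$. The bound holds with exact asymptotic critical values, so it limits what any long-run variance estimator can achieve in the weak PVAR class.

The applications of \citet{BMU24} have $d=2$, $p=1$, $s\in\{5,12\}$ and $M\le10$. For unconstrained models of these sizes, $L$ equals $10$ or $24$, and the worst-case efficiency is zero at all these values of $M$. This is a statement about the model class and does not show that the fitted models are inadequate. It suggests supplementing the portmanteau test with an overfitting test, which can be made robust to dependent errors by the results of \citet{BMU23}. We have not treated linear constraints, orders that vary with the season, $r>s$, or dimensions that grow with $N$.

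\appendix
\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{limit}}
Under \eqref{pvar}, the normal equations and the ergodic theorem give, for $t\equiv\nu$,
\[
\bSigma(\nu)^{-1/2}\hat\beps_t=\bff_t-\Big\{N^{-1}\sum_{t'\equiv\nu}\bff_{t'}\bx_{t'-1}^\top+o_\PP(N^{-1/2})\Big\}\bx_{t-1},
\]
with a remainder that does not depend on $t$. Also $N^{-1}\sum_{t\equiv\nu}\bff_t\bx_{t-h-1}^\top\to\mathbf 0$ and $\hat\bC(0;\nu)\to\bSigma(\nu)$. Hence the block $(\nu,i)$ of $\sqrt N\hat\br$ equals
\[
N^{-1/2}\sum_{t\equiv\nu}f_{t,i}(\bfeta_t-\bF_\nu^\top\bx_{t-1})+o_\PP(1).
\]
Likewise, if $\by_t$ is a periodically chosen orthonormal basis of $\mathcal U_t$, partitioned regression gives
\[
\mathrm{LM}=\sum_{\nu\in S}\Big\|N^{-1/2}\sum_{t\equiv\nu}\bff_t\by_t^\top\Big\|^2+o_\PP(1).
\]
The law of the first $p+r$ observations under the alternative converges in total variation to their null law. The log-likelihood ratio is therefore
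\[
N^{-1/2}\sum_t\bff_t^\top\bg_t-\tfrac12\sum_{\nu\in S}\E\|\bg_\nu\|^2+o_\PP(1).
\]
All these sums are jointly asymptotically normal, by the central limit theorem for stationary ergodic martingale differences applied year by year. Terms with different $(\nu,i)$ are uncorrelated, and $\bfeta_\nu-\bF_\nu^\top\bx_{\nu-1}$ has covariance $\bI-\bF_\nu^\top\bF_\nu$. By Le Cam's third lemma \citep[Example~6.7]{vdV98}, the alternative shifts the limits by
\[
\E\{g_{\nu,i}(\bfeta_\nu-\bF_\nu^\top\bx_{\nu-1})\}=\E(u_{\nu,i}\bfeta_\nu)\qquad\text{and}\qquad \E(\bg_\nu\by_\nu^\top)=\E(\bu_\nu\by_\nu^\top).
\]
The last matrix has squared norm $\E\|\bu_\nu\|^2$. \hfill$\square$

\subsection{Two preliminary lemmas}
We call \emph{orthogonal system} any $s$-periodic sequence of orthogonal matrices $\bU_t$ of order $n+d$, together with the recursion
\begin{equation}\label{system}
\begin{pmatrix}\bx_t\\ \bv_t\end{pmatrix}=\bU_t\begin{pmatrix}\bx_{t-1}\\ \bff_t\end{pmatrix},\qquad
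\bU_t=\begin{pmatrix}\bA_t&\bB_t\\ \bC_t&\bD_t\end{pmatrix}.
\end{equation}
No stability is required. Every PVAR model yields such a system, by completing the orthonormal rows in \eqref{state}. Then $\bv_t$ is a standardized backward prediction error. This viewpoint comes from lattice filtering and from the theory of all-pass systems; see \citet{Sa82} and \citet{HOP06}.

In a PVAR model, $\bv_{t-r}$ is a linear function of $\bx_{t-r-1}$ and $\bff_{t-r}$. It is orthogonal to $\bx_{t-r},\bff_{t-r+1},\dots,\bff_{t-1}$, and hence to $\bx_{t-1}$. So its coordinates are elements of $\mathcal U_t$ of unit variance. The coefficient of $\bff_{t-h}$ in $\bv_t$ is
\begin{equation}\label{impulse}
\bD_t\quad(h=0),\qquad \bC_t\bA_{t-1}\cdots\bA_{t-h+1}\bB_{t-h}\quad(h\ge1).
\end{equation}

\begin{lemma}\label{dense}
Every orthogonal system is a limit of systems that come from PVAR models of order $p$ satisfying {\bf (A0)}--{\bf (A2)} with $\bSigma(t)=\bI_d$.
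\end{lemma}

\begin{proof}
Consider the $n\times n$ matrices
\[
\bG_t=[\bB_t,\ \bA_t\bB_{t-1},\ \dots,\ \bA_t\cdots\bA_{t-p+2}\bB_{t-p+1}].
\]
The $n\times(n+d)$ matrices with orthonormal rows form a connected real analytic manifold, because $d\ge1$. On the product of $s$ copies of it, the function $\prod_{t=1}^s\det\bG_t$ is analytic. It equals $1$ for the system with $\bx_t=(\bff_t^\top,\dots,\bff_{t-p+1}^\top)^\top$, so it is nonzero on a dense set. After a small perturbation of $[\bA_t,\bB_t]$, the last $d$ rows of $\bU_t$ can be adjusted by the Gram--Schmidt procedure. It thus suffices to realize a system in which every $\bG_t$ is invertible. We use the controller form of linear system theory.

Let $\mathbf M_t=\bA_t\cdots\bA_{t-p+1}$. Orthonormality of the rows gives $\bG_t\bG_t^\top+\mathbf M_t\mathbf M_t^\top=\bI_n$, so $\|\mathbf M_t\|_{\rm op}<1$. With independent $\mathcal N(\mathbf 0,\bI_d)$ inputs $\bff_t$, the recursion therefore has a causal solution $\bx_t$, whose covariance is $\bI_n$. Let $\mathbf H_t$ consist of the last $d$ rows of $\bG_t^{-1}$, and define $\bY_t=\mathbf H_{t+p-1}\bx_{t+p-1}$.

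We have $\mathbf H_t\bG_t=[\mathbf 0,\dots,\mathbf 0,\bI_d]$. Iterating the recursion $j\le p-1$ times shows that $\bY_t$ is a linear function of $\bx_{t+p-1-j}$ alone. Iterating it $p$ times shows that $\bY_t-\bff_t$ is a linear function of $\bx_{t-1}$. By the first fact, $\bY_t,\dots,\bY_{t-p+1}$ are linear functions of $\bx_t$. By the second, their $n$ coordinates are linearly independent. They therefore span the same space as $\bx_t$.

The second fact now gives \eqref{pvar}, with periodic coefficients and $\beps_t=\bff_t$. The product $\bPsi(s)\cdots\bPsi(1)$ is similar to $\bA_s\cdots\bA_1$, whose spectral radius is less than one. Hence {\bf (A1)} holds.
\end{proof}

The matrices \eqref{F} and \eqref{impulse} are polynomials in the entries of the $\bU_t$. We may therefore compute $\bDelta$ and $\bmm$ in any orthogonal system, taking one $u_{\nu,i}$ equal to $\sqrt\lambda$ times a coordinate of $\bv_{\nu-r}$ and the others equal to zero. By Lemma~\ref{dense}, the result is a limit of pairs $(\bDelta,\bmm)$ that belong to actual models and alternatives with the same $\lambda$.

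For the second lemma, put
\[
\bOmega=\bW^{1/2}\bDelta\bW^{1/2},\qquad \sigma^2=\operatorname{Var}Q(\mathbf 0)=2\tr\bOmega^2,\qquad \gamma=\bmm^\top\bW\bmm .
\]
Let $\Phi$ be the standard normal distribution function, and let $\tau=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)>0$.

\begin{lemma}\label{power}
Suppose that $\sigma>0$.
\begin{itemize}
\item[(a)] There are $c_0,C_0>0$, depending only on $\alpha$ and $\beta$, such that the local power is less than $\beta$ if $\gamma\le c_0\sigma$, and at least $\beta$ if $\gamma\ge C_0\sigma$.
\item[(b)] Along any sequence with $\|\bOmega\|_{\rm op}/\sigma\to0$, the local power equals $\Phi\{\gamma/\sigma-\Phi^{-1}(1-\alpha)\}+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Q(\bmm)=Q(\mathbf 0)+\gamma+2\zeta$, where $\zeta=\bmm^\top\bW\bZ$. The variable $\zeta$ is centred and uncorrelated with $Q(\mathbf 0)$, and $\E\zeta^2\le\|\bOmega\|_{\rm op}\gamma\le\sigma\gamma$.

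By \citet{CW01}, a nonzero polynomial $X$ of degree at most two in a Gaussian vector satisfies $\PP\{|X|\le\varepsilon(\E X^2)^{1/2}\}\le C_1\sqrt\varepsilon$, with an absolute constant $C_1$. Apply this to $X=Q(\mathbf 0)-c_\alpha$, for which $\E X^2\ge\sigma^2$. If $\gamma\le c_0\sigma$ and $c_0\le\varepsilon/2$, the power is at most
\[
\PP\{Q(\mathbf 0)>c_\alpha-\varepsilon\sigma\}+\PP(|\zeta|>\varepsilon\sigma/4)\le\alpha+C_1\sqrt\varepsilon+16c_0/\varepsilon^2 .
\]
This is less than $\beta$ if we choose first $\varepsilon$ and then $c_0$ small enough.

Chebyshev's inequality gives $c_\alpha\le\E Q(\mathbf 0)+\sigma/\sqrt\alpha$. For $\gamma>\sigma/\sqrt\alpha$, it also bounds the type II error by $(\sigma^2+4\sigma\gamma)/(\gamma-\sigma/\sqrt\alpha)^2$. This bound tends to zero as $\gamma/\sigma\to\infty$, which proves (a), and also (b) when $\gamma/\sigma\to\infty$.

If $\|\bOmega\|_{\rm op}/\sigma\to0$, Lyapunov's theorem shows that $\{Q(\mathbf 0)-\E Q(\mathbf 0)\}/\sigma$ is asymptotically standard normal. If moreover $\gamma/\sigma$ is bounded, then $\zeta/\sigma\to0$ in probability. Passing to subsequences completes the proof of (b).
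\end{proof}

Applying the lemma with $\bW=\bDelta=\bI_{Kr}$ gives
\begin{equation}\label{lm}
c_0\sqrt{2Kr}\le\lambda_0\le C_0\sqrt{2Kr},\qquad\text{and}\qquad \lambda_0\sim\tau\sqrt{2Kr}\quad\text{as }Kr\to\infty .
\end{equation}

\subsection{Proof of Theorem~\ref{delay}}
Let $H^2$ be the Hilbert space of power series with real square summable coefficients, and let $\mathcal K_\psi=\{q/\psi:\deg q<n\}$. On the unit circle, $(q/\psi)\overline{b_\psi}=z^{-n}q(z)/\psi(1/z)$ contains only negative powers of $z$. So $\mathcal K_\psi$ is orthogonal to $b_\psi H^2$. The latter space has codimension $n$, and hence $\mathcal K_\psi$ is its orthogonal complement. Let $\Pi$ be the orthogonal projection onto $\mathcal K_\psi$. The functions $z^ib_\psi$, $i\ge0$, form an orthonormal basis of $b_\psi H^2$, so that
\begin{equation}\label{proj}
\|\Pi z^j\|^2=1-\sum_{i=0}^jb_i^2=\PP(J_\psi>j),\qquad \E J_\psi=\sum_{j\ge0}\|\Pi z^j\|^2=\dim\mathcal K_\psi=n .
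\end{equation}

\subsubsection{Step 1: the inequality}
The coordinates of $\bff_{t-1},\dots,\bff_{t-r},\bx_{t-r-1}$ form an orthonormal basis of the span of $\bY_{t-1},\dots,\bY_{t-p-r}$. Let $\bc^\top\bx_{t-r-1}$ be the last component of $u$ in this basis. For $\by\in\mathbb R^n$, apply Bessel's inequality to the variable $\by^\top\bx_{t-r-1}$ and the orthonormal family $(u,\bx_{t-1})$. This gives
\[
(\bc^\top\by)^2+\|\bA_{t-1}\cdots\bA_{t-r}\by\|^2\le\|\by\|^2 .
\]
Let $\bT=\bA_{t-r-1}\cdots\bA_{t-r-s}=\bA_{t-r+s-1}\cdots\bA_{t-r}$. Since $r\le s$, the matrix $\bT$ is a contraction times $\bA_{t-1}\cdots\bA_{t-r}$. Therefore $(\bc^\top\by)^2\le\|\by\|^2-\|\bT\by\|^2$. Summing this inequality along $\by,\bT\by,\bT^2\by,\dots$ shows that
\[
\mathcal O:\ \by\longmapsto\sum_{j\ge0}(\bc^\top\bT^j\by)z^j=\bc^\top(\bI_n-z\bT)^{-1}\by
\]
is a contraction from $\mathbb R^n$ to $H^2$. Its range lies in $\mathcal K_\psi$ by Cramer's rule. Consequently
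\[
\|\bc^\top\bT^j\|=\|\mathcal O^*z^j\|=\|\mathcal O^*\Pi z^j\|\le\|\Pi z^j\| .
\]
Let $h\ge r$ and $j=\lfloor(h-r)/s\rfloor$. By \eqref{state}, the part of $u$ orthogonal to $\bff_{t-1},\dots,\bff_{t-h}$ is $\bc^\top\bA_{t-r-1}\cdots\bA_{t-h}\bx_{t-h-1}$. Using \eqref{proj}, we obtain
\[
\PP(H_u>h)=\|\bc^\top\bA_{t-r-1}\cdots\bA_{t-h}\|^2\le\|\bc^\top\bT^j\|^2\le\PP(J_\psi>j)=\PP(r+sJ_\psi>h).
\]
For $h<r$ the last probability equals one. This proves (i).

\subsubsection{Step 2: an extremal system}
Let the column $\mathbf k=(k_1,\dots,k_n)^\top$ be an orthonormal basis of $\mathcal K_\psi$. Both $(\mathbf k,b_\psi)$ and $(z\mathbf k,1)$ are orthonormal bases of $\{q/\psi:\deg q\le n\}$. So there is an orthogonal matrix $\mathbf V$ of order $n+1$ with
\[
\begin{pmatrix}\mathbf k\\ b_\psi\end{pmatrix}=\mathbf V\begin{pmatrix}z\mathbf k\\ 1\end{pmatrix},\qquad
\mathbf V=\begin{pmatrix}\bA&\bB\\ \bC&D\end{pmatrix}.
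\]
It follows that $b_\psi=D+z\bC(\bI_n-z\bA)^{-1}\bB$. For $t\equiv0$, let $\bU_t$ act as $\mathbf V$ on $(\bx_{t-1},f_{t,1})$ and as the identity on the other coordinates. For $t\not\equiv0$, let $\bU_t=\bI$. By \eqref{F} and \eqref{impulse}, this system has two properties.
\begin{itemize}
\item[(P1)] The coefficient of $f_{-js,1}$ in $v_{0,1}$ is $b_j$ for $j\ge0$, and all other inputs have coefficient zero.
\item[(P2)] The column $(h,j)$ of $\bF_\nu$ vanishes unless $j=1$ and $\nu-h\equiv0$.
\end{itemize}
Moreover $\bA\mathbf k=\{\mathbf k-\mathbf k(0)\}/z$, so $\bA^\top$ represents the backward shift on $\mathcal K_\psi$. The coefficient sequences of $\mathcal K_\psi$ are exactly the solutions of the recurrence with characteristic polynomial $z^n\psi(1/z)$. Hence $\det(\bI_n-z\bA)=\psi(z)$. Part (ii) follows from (P1) and Lemma~\ref{dense}, with $u=v_{0,1}\in\mathcal U_r$. \hfill$\square$

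\subsection{Proof of Theorem~\ref{order}}
\subsubsection{Step 1: moving the signal to the smallest weight}
By adding zero rows and columns to $\bW$, we may assume that $M\ge L+r$. Consider the $KL$ indices whose lag lies in $\{r+1,\dots,r+L\}$. Among them, let $(\nu,i,h,j)$ have the smallest diagonal entry of $\bW$, and call this entry $\omega$. Write
\[
h-r=(k-1)s+\ell,\qquad 1\le k\le n,\quad 1\le\ell\le s .
\]
We define an orthogonal system made of permutation matrices. Coordinates that are not mentioned are left unchanged.
\begin{itemize}
\item For $t\equiv\nu-h$, set $x_{t,1}=f_{t,j}$, $x_{t,a}=x_{t-1,a-1}$ for $2\le a\le k$, and $v_{t,j}=x_{t-1,k}$.
\item If $\ell<s$, then for $t\equiv\nu-r$ set $x_{t,k}=f_{t,j}$ and $v_{t,j}=x_{t-1,k}$.
\item At all other times, $\bU_t=\bI$.
\end{itemize}
The input $f_{\nu-h,j}$ enters the first coordinate of the state and advances by one coordinate each year. It reaches coordinate $k$ at time $\nu-h+(k-1)s$ and leaves $\ell$ steps later. Thus $v_{\nu-r,j}=f_{\nu-h,j}$. With $u_{\nu,i}=\sqrt\lambda\,v_{\nu-r,j}$, the vector $\bmm$ has a single nonzero entry, at $(\nu,i,h,j)$, and $\gamma=\lambda\omega$.

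Each row of $\bF_t$ is zero or a coordinate vector, and the nonzero rows are distinct. So $\bDelta$ is diagonal with entries $0$ and $1$, and it has at most $|S|dn=Kp$ zeros on its diagonal. Let $E$ be the set of indices at which its diagonal entry is $1$. Our assumption implies $sd\ge2$, so $L-p\ge L/2$ and
\begin{equation}\label{sig}
\sigma^2=2\sum_{\iota,\iota'\in E}W_{\iota\iota'}^2\ge2K(L-p)\omega^2\ge KL\omega^2 .
\end{equation}

\subsubsection{Step 2: proof of (i)}
Suppose first that $\omega>0$. For $\lambda<c_0\sqrt{KL}$, \eqref{sig} gives $\sigma>0$ and $\gamma<c_0\sigma$. By Lemma~\ref{dense}, both strict inequalities hold in an actual model. Lemma~\ref{power}(a) then gives $\lambda_{\bW}\ge c_0\sqrt{KL}$, and the required bound follows from \eqref{lm}.

Suppose next that $\omega=0$ and $\sigma>0$. The same argument applies to every $\lambda$, so $\lambda_{\bW}=\infty$.

Suppose finally that $\omega=\sigma=0$. Only the inputs $f_{t,j}$ with $t\equiv\nu-h$ or $t\equiv\nu-r$ enter the state. Since $d\ge2$ or $|S|\ge3$, some index $(\nu',1,r,j')$ belongs to $E$. By the equality in \eqref{sig}, the diagonal entry of $\bW$ at this index is zero. Now use the system $\bU_t=\bI$ for all $t$, with $u_{\nu',1}=\sqrt\lambda\,v_{\nu'-r,j'}$. In this system $\bv_t=\bff_t$ and $\bDelta=\bI$, so that $\gamma=0$ and $\sigma^2=2\tr\bW^2>0$. Again $\lambda_{\bW}=\infty$.

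If the original $M$ was less than $L+r$, then $\omega=0$, and hence $\Eff(\bW)=0$.

\subsubsection{Step 3: proof of (ii)}
Let $\bW=\bI$ and $M=3L$. By Theorem~\ref{delay}(i) and Markov's inequality, $\PP(H_u>M)\le\PP(J_\psi\ge3n)\le1/3$. So $\gamma\ge2\lambda/3$ in every model. Since $\mathbf 0\le\bDelta\le\bI$, we also have $\sigma^2\le6KL$. Lemma~\ref{power}(a) gives $\lambda_{\bI}\le\frac32C_0\sqrt{6KL}$, and \eqref{lm} completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{exact}}
Here $K=sd^2$. Put $\bar\sigma=\sqrt{2K}\,\|w\|$. Since $\mathbf 0\le\bOmega\le\bW$, every model satisfies $\sigma\le\bar\sigma$ and $\|\bOmega\|_{\rm op}\le\|w\|=\bar\sigma/\sqrt{2K}$. By \eqref{lm},
\begin{equation}\label{ratio}
\frac{\lambda_0\,e(w)}{\tau\bar\sigma}=\{1+o(1)\}\sqrt{\frac rL}\,\kappa(w).
\end{equation}
Fix $\varepsilon\in(0,1)$. Below, ``$sd$ large'' refers to a threshold that depends only on $\varepsilon$, $\alpha$ and $\beta$.

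\subsubsection{Step 1: upper bound on the efficiency}
Take any $\lambda$ with $\lambda e(w)<(1-\varepsilon)\tau\bar\sigma$, and choose $\psi$ with $\lambda\,\E w_{r+sJ_\psi}<(1-\varepsilon)\tau\bar\sigma$. Use the extremal system from the proof of Theorem~\ref{delay}, with $u_{r,1}=\sqrt\lambda\,v_{0,1}$. By (P1), $\gamma=\lambda\,\E w_{r+sJ_\psi}$. By (P2), at least $K-d$ of the $K$ diagonal entries of $\bOmega$ at lag $h$ equal $w_h$. Hence $\sigma^2\ge\{1-1/(sd)\}\bar\sigma^2$.

Lemma~\ref{dense} gives an actual model and alternative with $\gamma<(1-\varepsilon)\tau\bar\sigma$ and $\sigma^2\ge\{1-2/(sd)\}\bar\sigma^2$. By Lemma~\ref{power}(b), the power is less than $\beta$ for $sd$ large. Therefore $\lambda_{\bW}\ge(1-\varepsilon)\tau\bar\sigma/e(w)$, where the right-hand side is infinite if $e(w)=0$.

\subsubsection{Step 2: lower bound on the efficiency}
Suppose that $\kappa(w)\ge\varepsilon$, and consider any model and alternative. Since $w$ is nonincreasing, Theorem~\ref{delay}(i), applied to each nonzero $u_{\nu,i}$ after normalization, gives $\gamma\ge\lambda e(w)$.

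Each of the $sd$ blocks of $\bOmega$ equals $\operatorname{diag}(w_h)\otimes\bI_d$ minus a positive semidefinite matrix of rank at most $dp$. By Weyl's inequalities and the bound $w_{L+r}\ge e(w)\ge\varepsilon\|w\|/\sqrt L$,
\[
\sigma^2\ge2K\sum_{h>p}w_h^2\ge2K(L-p)w_{L+r}^2\ge\Big(1-\frac1{sd}\Big)\varepsilon^2\bar\sigma^2 .
\]
So $\|\bOmega\|_{\rm op}/\sigma\to0$ uniformly. If $\lambda e(w)\ge(1+\varepsilon)\tau\bar\sigma$, then $\gamma/\sigma\ge(1+\varepsilon)\tau$, and Lemma~\ref{power}(b) shows that the power is at least $\beta$ for $sd$ large. Therefore $\lambda_{\bW}\le(1+\varepsilon)\tau\bar\sigma/e(w)$.

If $\kappa(w)<\varepsilon$, we use only $\Eff(w)\ge0$. Since $\kappa(w)\le1$ and $\varepsilon$ is arbitrary, the two steps and \eqref{ratio} prove the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{optimal}}
By Theorem~\ref{exact}, it suffices to study $\kappa(w)$ as $n\to\infty$. Note that $r/L\le1/n\to0$.

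\subsubsection{Step 1: Blaschke products with two delays}
\begin{lemma}\label{twopoint}
Fix $0\le x<1<y$. As $n\to\infty$, there are $\psi\in\mathcal P_n$ such that
\[
\PP(J_\psi\ge xn)=1\qquad\text{and}\qquad \PP(J_\psi\ge yn)\ge\frac{1-x}{y-x}-o(1).
\]
\end{lemma}

\begin{proof}
Let $a=\lceil xn\rceil$ and $k=\lceil yn\rceil-a$, and let $q$ be the largest odd integer not exceeding $n-a$. Put $\delta=n^{-1/3}$, $m=\lceil k/(1-\delta)\rceil\ge q$ and $\rho=\delta^{1/(2m)}$. Define
\[
\psi(z)=\prod_{|l|\le(q-1)/2}\big(1-\rho e^{2\pi\mathrm{i}l/m}z\big),\qquad
D(j)=\frac1q\sum_{|l|\le(q-1)/2}e^{2\pi\mathrm{i}lj/m}.
\]
Then $\psi\in\mathcal P_q\subset\mathcal P_n$. Let $J'$ and $\mathcal K'$ be the variable and the space attached to $\psi$ when $n$ is replaced by $q$. The two Blaschke products differ by the factor $z^{n-q}$, so $J_\psi$ has the law of $n-q+J'$, and $n-q\ge a$. It remains to bound $\PP(J'\ge k)$ from below.

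The real sequence $\xi_j=\rho^{j-k+1}D(j-k+1)$, $j\ge0$, is a combination of the $q$ geometric sequences $(\rho e^{2\pi\mathrm{i}l/m})^j$. Its generating function thus belongs to $\mathcal K'$. Since $\xi_{k-1}=1$, \eqref{proj} gives $\PP(J'\ge k)\ge\|\xi\|^{-2}$. The kernel $D$ has period $m$, and $\rho^{2m}=\delta$, so
\[
\|\xi\|^2=\frac1{1-\delta}\sum_{j=1-k}^{m-k}\rho^{2j}D(j)^2 .
\]
By Parseval's identity, $D^2$ sums to $m/q$ over a period. The terms with $j\ge-\delta m$ have $\rho^{2j}\le\delta^{-\delta}$, and so they contribute at most $\delta^{-\delta}m/q$ to the sum. The other terms satisfy $\delta m<|j|<(1-\delta)m$ and $\rho^{2j}\le1/\delta$, and
\[
|D(j)|\le\frac1{q|\sin(\pi j/m)|}\le\frac{m}{2q\min(|j|,m-|j|)} .
\]
As $\sum_{j\ge\delta m}j^{-2}\le2/(\delta m)$, they contribute at most $m/(q\delta)^2$. Altogether,
\[
\|\xi\|^2\le\frac mq\cdot\frac{\delta^{-\delta}+1/(q\delta^2)}{1-\delta}=\{1+o(1)\}\frac mq .
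\]
Finally, $q/m\to(1-x)/(y-x)$.
\end{proof}

\subsubsection{Step 2: proof of (i)}
We have $w_h^*\ge1-h/(3L)$ and $\E(r+sJ_\psi)=r+L$. Hence $e(w^*)\ge2/3-r/(3L)$. Also $\|w^*\|^2\le\int_0^{3L}\{1-x/(3L)\}^2dx=L$. Thus $\liminf\kappa(w^*)\ge2/3$.

Now take any sequence of weights in $\mathcal W$. Write $\kappa=\kappa(w)$ and $\varphi(x)=\sqrt L\,w_{\lceil xL\rceil}/\|w\|$ for $x>0$. The function $\varphi$ is nonincreasing and $\int_0^\infty\varphi^2=1$, so $\varphi(x)\le x^{-1/2}$. For fixed $0<x<1<y<3$, Lemma~\ref{twopoint} gives
\[
\kappa\le\frac{y-1}{y-x}\,\varphi(x)+\frac{1-x}{y-x}\,\varphi(y)+o(1).
\]
Equivalently,
\begin{equation}\label{chord}
\limsup\big[(y-1)\{\kappa-\varphi(x)\}+(1-x)\{\kappa-\varphi(y)\}\big]\le0 .
\end{equation}
Let $\varphi^*(x)=(1-x/3)_+$ and $g=\frac23\varphi^*$. Then $\varphi^*$ has norm one in $L^2(0,\infty)$, and $g$ is a probability density with mean one. In particular,
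\[
\int_0^1(1-x)g(x)\,dx=\int_1^3(y-1)g(y)\,dy=:\theta>0 .
\]
The integral of the bracket in \eqref{chord} against $g(x)g(y)$ over $(0,1)\times(1,3)$ is therefore $\theta(\kappa-\int\varphi g)$. The bracket is at most $3$, because $\kappa\le1$. Fatou's lemma and the Cauchy--Schwarz inequality now give
\[
\kappa\le\frac23\int_0^\infty\varphi\varphi^*+o(1)\le\frac23+o(1).
\]
If $\kappa\to2/3$, then $\int\varphi\varphi^*\to1$, so $\varphi\to\varphi^*$ in $L^2$. This applies to $w^*$ as well. The $L^2$ distance between two such step functions equals the Euclidean distance between the normalized weights, which proves the last assertion of (i).

\subsubsection{Step 3: proof of (ii)}
For $w_h=\mathbf 1\{h\le M\}$ we have $\kappa(w)=e(w)\sqrt{L/M}$ and $e(w)=1-\sup_\psi\PP(r+sJ_\psi>M)$. If $M<L+r$, then $e(w)=0$ and $(1-L/M)_+\le1/n$, so the claim holds. Otherwise, by passing to a subsequence, assume that $M/L\to y_0\in[1,\infty]$. If $y_0=\infty$, both $\kappa(w)$ and the stated leading term tend to zero. If $y_0<\infty$, Markov's inequality gives $e(w)\ge1-(L+r)/M$. Lemma~\ref{twopoint} with $x=0$ gives $e(w)\le1-1/y+o(1)$ for every $y>y_0$. Hence $e(w)\to1-1/y_0$. The function $(1-1/y)/\sqrt y$ is largest at $y=3$. \hfill$\square$

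\subsection{Proof of Proposition~\ref{ex}}
Model \eqref{ytd} satisfies {\bf (A1)} with $\psi=1$, and $\bff_t=\beps_t$. Consider the time $t=p+1$. The regressors $\bY_1,\dots,\bY_p$ span the same space as $\beps_1,\dots,\beps_p$. So the blocks of $\bDelta$ at season $\nu$ are diagonal, with zeros at lags $1,\dots,p$ and ones at the other lags.

The omitted regressor $\bY_0=\beps_{1-s}+\dots+\beps_0$ is orthogonal to the fitted ones. Thus $\bu_{p+1}=\bLambda\bY_0$ and $\E\|\bu_{p+1}\|^2=s\|\bLambda\|^2=\lambda$. The entries of $\bmm$ at season $\nu$ and lags $p+1,\dots,p+s$ equal $\mu=\sqrt{\lambda/(sd^2)}$, and all others vanish. Part (i) follows from Proposition~\ref{limit}.

For (ii) we use the second moment method, as in \citet{IS03}. There are at most $sd^2$ shifted coordinates. Under the null they are independent standard normal variables, independent of all other coordinates. The likelihood ratio of the vector of absolute values is therefore $\mathcal L=\prod_\iota e^{-\mu^2/2}\cosh(\mu Z_\iota)$, the product being over the shifted coordinates. Hence
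\[
\E\mathcal L^2\le\{\cosh(\mu^2)\}^{sd^2}\le e^{\lambda^2/(2sd^2)} .
\]
The power of a test exceeds its level by at most $\frac12\E|\mathcal L-1|\le\frac12(\E\mathcal L^2-1)^{1/2}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{An55}
Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6, 170--176.

\bibitem[Baratchart et~al.(2026)]{BBCCZ26}
Baratchart, L., Borichev, A., Chevillard, S., Coiffard, C., Zarouf, R., 2026. Lower bounds in $H^2$-rational approximation to Blaschke products. arXiv:2603.16295.

\bibitem[Boubacar Ma\"{\i}nassara and Ursu(2023)]{BMU23}
Boubacar Ma\"{\i}nassara, Y., Ursu, E., 2023. Estimating weak periodic vector autoregressive time series. TEST 32, 958--997.

\bibitem[Boubacar Ma\"{\i}nassara and Ursu(2024)]{BMU24}
Boubacar Ma\"{\i}nassara, Y., Ursu, E., 2024. Diagnostic checking of periodic vector autoregressive time series models with dependent errors. arXiv:2409.20001.

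\bibitem[Box and Pierce(1970)]{BP70}
Box, G.E.P., Pierce, D.A., 1970. Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. J. Amer. Statist. Assoc. 65, 1509--1526.

\bibitem[Br\"uggemann et~al.(2006)]{BLS06}
Br\"uggemann, R., L\"utkepohl, H., Saikkonen, P., 2006. Residual autocorrelation testing for vector error correction models. J. Econometrics 134, 579--604.

\bibitem[Carbery and Wright(2001)]{CW01}
Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 233--248.

\bibitem[Delgado and Velasco(2009)]{DV09}
Delgado, M.A., Velasco, C., 2009. A new class of distribution-free tests for time series models specification. Working Paper 09-09, Universidad Carlos III de Madrid.

\bibitem[Duchesne and Lafaye de Micheaux(2013)]{DL13}
Duchesne, P., Lafaye de Micheaux, P., 2013. Distributions for residual autocovariances in parsimonious periodic vector autoregressive models with applications. J. Time Ser. Anal. 34, 496--507.

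\bibitem[Fang et~al.(2006)]{FMOR06}
Fang, Y., Martin, M., O'Neill, T., Roberts, S., 2006. On the power of portmanteau serial correlation tests. J. Stat. Comput. Simul. 76, 593--604.

\bibitem[Fisher and Gallagher(2012)]{FG12}
Fisher, T.J., Gallagher, C.M., 2012. New weighted portmanteau statistics for time series goodness of fit testing. J. Amer. Statist. Assoc. 107, 777--787.

\bibitem[Francq et~al.(2005)]{FRZ05}
Francq, C., Roy, R., Zako\"{\i}an, J.-M., 2005. Diagnostic checking in ARMA models with uncorrelated errors. J. Amer. Statist. Assoc. 100, 532--544.

\bibitem[Hallin and Liu(2022)]{HL22}
Hallin, M., Liu, H., 2022. Center-outward rank- and sign-based VARMA portmanteau tests: Chitturi, Hosking, and Li--McLeod revisited. arXiv:2208.12143.

\bibitem[Hanzon et~al.(2006)]{HOP06}
Hanzon, B., Olivi, M., Peeters, R.L.M., 2006. Balanced realizations of discrete-time stable all-pass systems and the tangential Schur algorithm. Linear Algebra Appl. 418, 793--820.

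\bibitem[Hosking(1980)]{Ho80}
Hosking, J.R.M., 1980. The multivariate portmanteau statistic. J. Amer. Statist. Assoc. 75, 602--608.

\bibitem[Ingster and Suslina(2003)]{IS03}
Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

\bibitem[Ljung(1986)]{Lj86}
Ljung, G.M., 1986. Diagnostic testing of univariate time series models. Biometrika 73, 725--730.

\bibitem[Ljung and Box(1978)]{LB78}
Ljung, G.M., Box, G.E.P., 1978. On a measure of lack of fit in time series models. Biometrika 65, 297--303.

\bibitem[Mahdi and McLeod(2012)]{MM12}
Mahdi, E., McLeod, A.I., 2012. Improved multivariate portmanteau test. J. Time Ser. Anal. 33, 211--222.

\bibitem[McLeod(1994)]{McL94}
McLeod, A.I., 1994. Diagnostic checking of periodic autoregression models with application. J. Time Ser. Anal. 15, 221--233.

\bibitem[Newbold(1980)]{Ne80}
Newbold, P., 1980. The equivalence of two tests of time series model adequacy. Biometrika 67, 463--465.

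\bibitem[Patilea and Ra\"{\i}ssi(2013)]{PR13}
Patilea, V., Ra\"{\i}ssi, H., 2013. Corrected portmanteau tests for VAR models with time-varying variance. J. Multivariate Anal. 116, 190--207.

\bibitem[Pe\~na and Rodr\'{\i}guez(2002)]{PR02}
Pe\~na, D., Rodr\'{\i}guez, J., 2002. A powerful portmanteau test of lack of fit for time series. J. Amer. Statist. Assoc. 97, 601--610.

\bibitem[Sakai(1982)]{Sa82}
Sakai, H., 1982. Circular lattice filtering using Pagano's method. IEEE Trans. Acoust. Speech Signal Process. 30, 279--287.

\bibitem[Ursu and Duchesne(2009)]{UD09}
Ursu, E., Duchesne, P., 2009. On modelling and diagnostic checking of vector periodic autoregressive time series models. J. Time Ser. Anal. 30, 70--96.

\bibitem[van der Vaart(1998)]{vdV98}
van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

\end{thebibliography}

\end{document}
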